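\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{Def}[thm]{Definition}
\newtheorem{Rem}[thm]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CMM}{\mathcal{M}}
\newcommand{\ot}{\otimes}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\begin{document}

\title{A Short Proof of the Discrete Quantum Central Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bu, Gu, and Jaffe proved that repeated beam splitter convolution drives a zero-mean qudit state to a stabilizer state, at an exponential rate bounded by the ``magic gap.'' We give a self-contained proof of their theorem, with the same bound, in about one page. The limit is identified directly as the normalized average of the group that fixes the state, so no Clifford normal form is needed. The error after $N$ convolutions is exactly the $N$-fold iterated convolution of the initial error, and Parseval's identity then gives the rate. The local dimension need not be prime, provided that both beam splitter parameters are invertible. The maximal entropy principle and the central limit theorem for zero-mean channels follow in a few lines.
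\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A continuous-variable (CV) quantum system with $n$ modes has the phase space $\mathbb{R}^{2n}$. A discrete-variable (DV) system of $n$ qudits has the finite phase space $\Z_d^{2n}$. In both settings one can mix two states on a beam splitter and discard one output. This operation is a convolution, and a central limit theorem describes what happens when it is repeated.

In classical probability the answer depends on the underlying group. On the real line, normalized sums of centered i.i.d.\ variables of finite variance tend to a Gaussian. On a finite group, a limit of convolution powers is the uniform measure on a subgroup~\cite{KI40}, and the speed of convergence can be read off from the Fourier coefficients~\cite{Dia88}.

The CV quantum theory resembles the real line. The limits are Gaussian states, by the theorem of Cushen and Hudson~\cite{CH71}; see~\cite{BDLR21} for rates. The DV theory is due to Bu, Gu, and Jaffe~\cite{BGJ,BGJpnas}. For prime $d$ they introduced a beam splitter convolution $\boxtimes$ with nonzero parameters $s,t\in\Z_d$, a mean state $\CMM(\rho)$, and a magic gap $MG(\rho)$. Their central limit theorem says that $\CMM(\rho)$ is a stabilizer state, and that every zero-mean state $\rho$ obeys
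\begin{equation}\label{eq:intro}
\norm{\boxtimes^N\rho-\CMM(\rho)}_2\le (1-MG(\rho))^N\norm{\rho-\CMM(\rho)}_2\;.
\end{equation}

Their final estimate is short. Most of the work lies in the preparation for it, and the least elementary ingredient is a Clifford normal form: independent commuting Weyl operators can be conjugated to $Z_1,\dots,Z_r$. That fact rests on extending an isotropic basis to a symplectic one, and on lifting symplectic maps to unitaries.

The later treatments known to us rely on the same preparation. The entropic central limit theorem in~\cite{BGJruzsa} quotes it from~\cite{BGJ}, and the normal form is used again in~\cite{Bu24,BJW24}. The closest work to ours is that of Xiong, Kim, Zhang, Fei, and Wu~\cite[Lemmas 4--5 and Proposition 6]{XKZFW26}. They shorten the lemmas on the mean state, but still identify it through the normal form.

\subsection{Main Results}

We prove the theorem of Bu, Gu, and Jaffe with each of its three preparatory stages replaced by one identity. Table~\ref{tab:compare} compares the two proofs.

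\begin{table}[htbp]
\centering
\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|p{0.15\textwidth}|p{0.42\textwidth}|p{0.30\textwidth}|}
\hline
& \textbf{Proof in \cite{BGJ}} & \textbf{This work}\\
\hline
\textbf{Limit} & Lemmas on eigenspaces, commutativity, and multiplicativity; a choice of generators; the Clifford normal form & The terms of $\CMM(\rho)$ form the group fixing $\rho$; see \eqref{eq:G}\\
\hline
\textbf{One step} & Four conjugation formulas for Pauli generators, then passage to all Weyl operators & An orthogonal matrix preserves dot products; see \eqref{eq:orth}\\
\hline
\textbf{Iteration} & A lemma exchanging $\CMM$ with $\boxtimes$, then an induction to find $\CMM(\boxtimes^N\rho)$ & The error is itself a convolution power; see \eqref{eq:error}\\
\hline
\textbf{Estimate} & Parseval's identity & Parseval's identity\\
\hline
\end{tabular}
\vskip 5pt
\caption{\label{tab:compare}The ingredients of the two proofs.}
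\end{table}

\begin{enumerate}
\item In Proposition~\ref{prop:mean} we show that the mean state of any state is a group average. It is therefore a minimal stabilizer-projection state.

\item In Theorem~\ref{thm:CLT} we prove, for every zero-mean state, that
\[
\boxtimes^N\rho-\CMM(\rho)=\boxtimes^N\bigl(\rho-\CMM(\rho)\bigr)\;,
\]
and we deduce \eqref{eq:intro}. The only inputs are Proposition~\ref{prop:mean} and the computation in Proposition~\ref{prop:dual}.

\item The proof works for every $d$ and all invertible $s,t\in\Z_d$ with $s^2+t^2=1$. This includes every case in~\cite{BGJ}. It also includes composite dimensions in which the normal form above is false; see Remark~\ref{rem:49}.

\item In \S\ref{sec:conseq} we recover two other theorems of~\cite{BGJ}. One is the extremality of the mean state for R\'enyi orders $\alpha\ge1$. The other is the central limit theorem for zero-mean channels, with the prefactor $d^{2n}$ lowered to $d^{3n/2}$.
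\end{enumerate}

\begin{Rem}
The definitions, the theorem for prime $d$, and the strategy of combining characteristic functions with Parseval's identity all come from~\cite{BGJ}, although we assume no result of that paper. The product formula \eqref{eq:prod} is Equation (13) of~\cite{BGJruzsa}. Averaging a stabilizer group to get its code projection is standard~\cite{Got97,Gross06,Ghe11}, and the formula is also recorded in~\cite{XKZFW26}. The action of orthogonal matrices on several copies of a qudit system is used in~\cite{GNW21}. Subtracting the idempotent limit before taking convolution powers is a familiar device for random walks on groups. Our contribution is to show that these elementary ideas suffice for the whole theorem.
\end{Rem}

\section{Preliminaries}

Let $d>1$ be odd, and put $\chi(k)=e^{2\pi ik/d}$. The space of $n$ qudits has the orthonormal basis $\{\ket{k}\}_{k\in\Z_d^n}$. A state is a positive operator of trace one, and $\norm{\cdot}_p$ denotes the Schatten norm.

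For $x=(p,q)$ in the phase space $V^n=\Z_d^n\times\Z_d^n$, the Weyl operator $w(x)=\chi(-2^{-1}p\cdot q)Z^pX^q$ is the unitary
\begin{equation}\label{eq:weyl}
w(p,q)\ket{k}=\chi\bigl(p\cdot k+2^{-1}p\cdot q\bigr)\ket{k+q}\;.
\end{equation}
Write $[(p,q),(p',q')]=p\cdot q'-q\cdot p'$. From \eqref{eq:weyl} one reads off
\begin{equation}\label{eq:rel}
w(x)w(y)=\chi\bigl(2^{-1}[x,y]\bigr)\,w(x+y)\;,\qquad \Tr w(x)=d^n\delta_{x,0}\;.
\end{equation}
In particular $w(x)^\dag=w(-x)$ and $w(x)^d=I$. The operators $\chi(k)w(x)$ form the \emph{Weyl group}.

\begin{Def}[\bf Characteristic function]
For any operator $A$ on $n$ qudits, set $\Xi_A(x)=\Tr[w(-x)A]$.
\end{Def}

By \eqref{eq:rel}, the $d^{2n}$ Weyl operators are an orthogonal basis. This gives Fourier inversion and Parseval's identity,
\begin{equation}\label{eq:parseval}
A=\frac1{d^n}\sum_{x\in V^n}\Xi_A(x)\,w(x)\;,\qquad
\norm{A}_2^2=\frac1{d^n}\sum_{x\in V^n}|\Xi_A(x)|^2\;.
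\end{equation}
If $\rho$ is a state, then $|\Xi_\rho(x)|\le\Xi_\rho(0)=1$.

\begin{Def}[\bf Stabilizer states and MSPS]
A stabilizer vector is a joint unit eigenvector of an abelian group of $d^n$ Weyl operators. A stabilizer state is a mixture of projections onto such vectors.

If $G$ is an abelian subgroup of the Weyl group, its linear span is an algebra $C^*(G)$. A minimal stabilizer-projection state (MSPS) is a state $P/\Tr P$, where $P$ is a minimal projection in some $C^*(G)$.
\end{Def}

Every MSPS is a stabilizer state. We recall the proof of this standard fact in \S\ref{app:msps}.

\section{Mean state}

\begin{Def}[\bf Mean state, zero mean, and magic gap \cite{BGJ}]\label{def:mean}
For a state $\rho$, let $S_\rho=\{x\in V^n:|\Xi_\rho(x)|=1\}$. Its mean state is
\[
\CMM(\rho)=\frac1{d^n}\sum_{x\in S_\rho}\Xi_\rho(x)\,w(x)\;.
\]
We say that $\rho$ has zero mean if $\Xi_\rho=1$ on $S_\rho$. Its magic gap is
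\[
MG(\rho)=1-\max\bigl\{|\Xi_\rho(x)|:0<|\Xi_\rho(x)|<1\bigr\}\;,
\]
with $MG(\rho)=0$ when this set is empty, that is, when $\rho=\CMM(\rho)$.
\end{Def}

We start from a set that is visibly a group, and recognize its elements as the terms of $\CMM(\rho)$. Define
\[
G_\rho=\bigl\{g=c\,w(x)\;:\;|c|=1,\ x\in V^n,\ g\rho=\rho\bigr\}\;.
\]

\begin{prop}[\bf The mean state is a group average]\label{prop:mean}
For every state $\rho$, the set $S_\rho$ is a subgroup of $V^n$, and $\CMM(\rho)=d^{-n}\sum_{g\in G_\rho}g$ is an MSPS.
\end{prop}

\begin{proof}
Every unitary $g$ satisfies
\[
\norm{(I-g)\rho^{1/2}}_2^2=2-2\,\mathrm{Re}\Tr[g\rho]\;,
\]
so $g\rho=\rho$ if and only if $\Tr[g\rho]=1$. Since $\Tr[c\,w(x)\rho]=c\,\overline{\Xi_\rho(x)}$, this says that
\begin{equation}\label{eq:G}
G_\rho=\bigl\{\Xi_\rho(x)\,w(x):x\in S_\rho\bigr\}\;.
\end{equation}
The formula for $\CMM(\rho)$ follows. Also $S_\rho$ is a subgroup, being the image of $G_\rho$ under the homomorphism $c\,w(x)\mapsto x$.

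The only scalar in $G_\rho$ is $I$. Commutators and $d$-th powers in $G_\rho$ are scalars by \eqref{eq:rel}, so $G_\rho$ is an abelian subgroup of the Weyl group. Its average $P=|G_\rho|^{-1}\sum_{g\in G_\rho}g$ is self-adjoint and satisfies $gP=P$ for all $g\in G_\rho$. Hence $P^2=P$ and $C^*(G_\rho)P=\mathbb{C}P$. Finally, $\CMM(\rho)$ is a multiple of $P$ with trace $\Xi_\rho(0)=1$. Thus $P$ is a minimal projection, and $\CMM(\rho)=P/\Tr P$.
\end{proof}

\section{Convolution of quantum states}

From now on, fix \emph{invertible} $s,t\in\Z_d$ with $s^2+t^2=1$. For prime $d$, invertibility is the requirement in~\cite{BGJ} that the parameter matrix be nontrivial. It cannot be dropped, since $(s,t)=(1,0)$ leaves every state unchanged. Such parameters exist exactly when $d$ is coprime to $30$; see \S\ref{app:param}.

\begin{Def}[\bf Beam splitter convolution \cite{BGJ}]
Let $U$ be the unitary on $2n$ qudits given by $U\ket{i,j}=\ket{si+tj,\;ti-sj}$. For operators $A,B$ on $n$ qudits, set
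\[
A\boxtimes B=\Tr_2\bigl[U(A\ot B)U^\dag\bigr]\;,
\]
where $\Tr_2$ removes the last $n$ qudits. The iterates are $\boxtimes^0A=A$ and $\boxtimes^{N+1}A=(\boxtimes^NA)\boxtimes A$.
\end{Def}

We allow arbitrary operators because we will convolve the error $\rho-\CMM(\rho)$.

\begin{prop}[\bf Convolution-multiplication duality]\label{prop:dual}
For all operators $A,B$ and all $x\in V^n$,
\[
\Xi_{A\boxtimes B}(x)=\Xi_A(sx)\,\Xi_B(tx)\;.
\]
\end{prop}

\begin{proof}
We have $U\ket{k}=\ket{Ok}$ for $k\in\Z_d^{2n}$, where $O=\left[\begin{smallmatrix}sI&tI\\ tI&-sI\end{smallmatrix}\right]$ satisfies $O=O^T=O^{-1}$. For $u,v\in\Z_d^{2n}$, formula \eqref{eq:weyl} gives
\begin{equation}\label{eq:orth}
U^\dag w(u,v)U\ket{k}=\chi\bigl(u\cdot Ok+2^{-1}u\cdot v\bigr)\ket{k+Ov}=w(Ou,Ov)\ket{k}\;,
\end{equation}
because $u\cdot Ok=Ou\cdot k$ and $u\cdot v=Ou\cdot Ov$. With $x=(p,q)$, $u=(-p,0)$, and $v=(-q,0)$, this reads
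\[
U^\dag\bigl(w(-x)\ot I\bigr)U=w(-sx)\ot w(-tx)\;.
\]
Multiply by $A\ot B$ and take the trace.
\end{proof}

\section{Quantum central limit theorem for states}

\begin{thm}[\bf Central limit theorem]\label{thm:CLT}
Let $s,t\in\Z_d$ be invertible with $s^2+t^2=1$, and let $\rho$ be a zero-mean state on $n$ qudits. Then $\CMM(\rho)$ is an MSPS, and for every $N\ge0$,
\begin{align}
\boxtimes^N\rho-\CMM(\rho)&=\boxtimes^N\bigl(\rho-\CMM(\rho)\bigr)\;,\label{eq:error}\\
\norm{\boxtimes^N\rho-\CMM(\rho)}_2&\le(1-MG(\rho))^N\norm{\rho-\CMM(\rho)}_2\;.\label{eq:rate}
\end{align}
Moreover $MG(\rho)>0$ unless $\rho=\CMM(\rho)$.
\end{thm}

\begin{proof}
The first assertion is Proposition~\ref{prop:mean}, and the last holds because $V^n$ is finite. Put $R=\rho-\CMM(\rho)$. By Definition~\ref{def:mean}, the function $\Xi_R$ vanishes on $S_\rho$, equals $\Xi_\rho$ elsewhere, and satisfies $|\Xi_R|\le1-MG(\rho)$.

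Applying Proposition~\ref{prop:dual} $N$ times gives, for every operator $A$,
\begin{equation}\label{eq:prod}
\Xi_{\boxtimes^NA}(x)=\prod_{j=0}^N\Xi_A(a_jx)\;,\qquad
(a_0,\dots,a_N)=(s^N,\,t,\,ts,\dots,ts^{N-1})\;.
\end{equation}
Each $a_j$ is invertible and $S_\rho$ is a subgroup, so $a_jx\in S_\rho$ if and only if $x\in S_\rho$.

If $x\in S_\rho$, the product is $1=\Xi_{\CMM(\rho)}(x)$ for $A=\rho$, and it is $0$ for $A=R$. If $x\notin S_\rho$, then $\Xi_{\CMM(\rho)}(x)=0$, and the products for $\rho$ and $R$ agree factor by factor. This proves \eqref{eq:error}.

Now take $A=R$, and bound each factor with $j\ge1$ by $1-MG(\rho)$. Since $x\mapsto a_0x$ permutes $V^n$, Parseval's identity yields
\[
\norm{\boxtimes^NR}_2^2\le\frac{(1-MG(\rho))^{2N}}{d^n}\sum_{x\in V^n}|\Xi_R(a_0x)|^2=(1-MG(\rho))^{2N}\norm{R}_2^2\;.\qedhere
\]
\end{proof}

\begin{Rem}[\bf Variants]
We used only that the $a_j$ are invertible. So the theorem also holds when the invertible parameters $(s,t)$ change from step to step, as in~\cite[\S5]{BGJ}, and for any bracketing of the $N+1$ copies of $\rho$. If $\rho$ does not have zero mean, the same two cases give $\boxtimes^N\rho=\boxtimes^N\CMM(\rho)+\boxtimes^NR$. The right side of \eqref{eq:rate} then bounds $\norm{\boxtimes^N\rho-\boxtimes^N\CMM(\rho)}_2$.
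\end{Rem}

\begin{Rem}[\bf Sharpness]
Let $\rho=\lambda\proj{0}+(1-\lambda)I/d^n$ with $0<\lambda<1$. Then $S_\rho=\{0\}$ and $MG(\rho)=1-\lambda$. The function $\Xi_R$ equals $\lambda$ at the points $(p,0)$ with $p\ne0$, and it vanishes elsewhere. By \eqref{eq:prod} we have $\boxtimes^NR=\lambda^NR$, so \eqref{eq:rate} is an equality for every $N$.
\end{Rem}

\begin{Rem}[\bf A case without the normal form]\label{rem:49}
Take $d=49$ and $n=1$, and let $\rho$ be the pure state with vector $7^{-1/2}\sum_{j=0}^6\ket{7j}$. Then $G_\rho=\langle X^7,Z^7\rangle\cong\Z_7\times\Z_7$. This group is not cyclic, so no unitary conjugates it to $\langle Z\rangle$. Proposition~\ref{prop:mean} and Theorem~\ref{thm:CLT} apply in this dimension without change.
\end{Rem}

\section{Two consequences}\label{sec:conseq}

\subsection{Extremality of MSPS}

For $1<\alpha<\infty$, the R\'enyi entropy and relative entropy are
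\[
H_\alpha(\rho)=\frac{\log\Tr\rho^\alpha}{1-\alpha}\;,\qquad
D_\alpha(\rho\|\sigma)=\frac1{\alpha-1}\log\Tr\Bigl[\bigl(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\bigr)^\alpha\Bigr]\;.
\]
Here $D_\alpha(\rho\|\sigma)=+\infty$ unless the range of $\sigma$ contains that of $\rho$. The orders $\alpha=1,\infty$ are defined as limits. For prime $d$, the next statement is the maximal entropy principle of~\cite[\S3]{BGJ}.

\begin{cor}[\bf Extremality of the mean state]
Let $\rho$ be any state and $1\le\alpha\le\infty$. Then $\CMM(\rho)$ is the unique MSPS $\sigma$ that minimizes $D_\alpha(\rho\|\sigma)$, and the minimum is $H_\alpha(\CMM(\rho))-H_\alpha(\rho)$.
\end{cor}

\begin{proof}
Let $\sigma=Q/\Tr Q$, where $Q=\sum_{g\in G}b_g\,g$ is a minimal projection in $C^*(G)$. The relative entropy is finite only if $Q\rho=\rho$, and in that case substitution gives
\[
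D_\alpha(\rho\|\sigma)=\log\Tr Q-H_\alpha(\rho)=H_\alpha(\sigma)-H_\alpha(\rho)\;.
\]
The average $P$ of $G_\rho$ satisfies $P\rho=\rho$. So it suffices to show that $Q\rho=\rho$ implies $QP=P$, for then $\Tr Q>\Tr P$ unless $Q=P$.

By minimality, $gQ=c_gQ$ for some phases $c_g$, and $Q^2=Q$ gives $\sum_gb_gc_g=1$. If $Q\rho=\rho$, then $c_g^{-1}g\in G_\rho$, and so $gP=c_gP$. Hence $QP=\sum_gb_gc_gP=P$.
\end{proof}

\subsection{Central limit theorem for channels}

Let $\ket{\Phi}=d^{-n/2}\sum_k\ket{k,k}$. By Choi's theorem~\cite{Choi75}, the map $\Lambda\mapsto J_\Lambda=(id\ot\Lambda)(\proj{\Phi})$ is a bijection from channels on $n$ qudits to states on $2n$ qudits with first marginal $I/d^n$. The marginal condition says that $\Xi_{J}(x,0)=0$ for every nonzero $x\in V^n$. This condition is preserved by $\CMM$, and by $\boxtimes$ in view of Proposition~\ref{prop:dual}.

Following~\cite[\S6]{BGJ}, we may therefore define $\boxtimes^N\Lambda$ and $\CMM(\Lambda)$ as the channels with Choi states $\boxtimes^NJ_\Lambda$ and $\CMM(J_\Lambda)$. The diamond norm $\norm{\Delta}_\diamond$ of a difference of channels is the supremum of $\norm{(id\ot\Delta)(\tau)}_1$ over joint states $\tau$ of an ancilla and the input.

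\begin{cor}[\bf Central limit theorem for channels]
Let $s,t$ be as in Theorem~\ref{thm:CLT}, and let $\Lambda$ be a channel on $n$ qudits whose Choi state has zero mean. Then
\[
\norm{\boxtimes^N\Lambda-\CMM(\Lambda)}_\diamond\le d^{3n/2}\,(1-MG(J_\Lambda))^N\norm{J_\Lambda-\CMM(J_\Lambda)}_2\;.
\]
\end{cor}

\begin{proof}
Put $E=\boxtimes^NJ_\Lambda-\CMM(J_\Lambda)$. By convexity and the Schmidt decomposition, it suffices to test pure states with an ancilla of $n$ qudits. Their vectors have the form $d^{n/2}(K\ot I)\ket{\Phi}$ with $\norm{K}_2=1$. The corresponding output is $d^n(K\ot I)E(K\ot I)^\dag$. By H\"older's inequality, its trace norm is at most
\[
d^n\norm{K\ot I}_2\norm{E}_2\norm{K}_\infty\le d^{3n/2}\norm{E}_2\;.
\]
Now apply Theorem~\ref{thm:CLT} to $J_\Lambda$.
\end{proof}

\section{Conclusion and open problems}

The discrete quantum central limit theorem rests on two facts. The Weyl operators that fix a state, with suitable phases, form a group. The beam splitter dilates phase space by invertible scalars, and such dilations preserve every subgroup. We close with two questions that this proof does not address.

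(1) For the Hadamard and amplifier convolutions of~\cite{BGJ}, the maps on phase space are not all scalar, and they need not preserve $S_\rho$. What is the right replacement for \eqref{eq:error} there?

(2) The bound for states is attained. What is the best dimensional prefactor in the bound for channels?

\section{Appendix}

\subsection{Every MSPS is a stabilizer state}\label{app:msps}

Let $G$ be an abelian subgroup of the Weyl group. By \eqref{eq:rel}, its labels form a subgroup of $V^n$ on which $[\cdot,\cdot]$ vanishes. Enlarge this to a maximal such subgroup $L$. Any element of $L^\perp=\{y:[y,L]=0\}$ could be adjoined to $L$, so $L=L^\perp$. The pairing $\chi([x,y])$ identifies $V^n$ with its dual group, so $|L|\,|L^\perp|=d^{2n}$.

Thus $\{w(x)\}_{x\in L}$ is an abelian group of $d^n$ Weyl operators. A joint orthonormal eigenbasis consists of stabilizer vectors, and it diagonalizes $C^*(G)$. Every state in $C^*(G)$ is therefore a stabilizer state.

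\subsection{Existence of beam splitter parameters}\label{app:param}

If $d$ is coprime to $30$, then $s=3\cdot5^{-1}$ and $t=4\cdot5^{-1}$ are invertible and satisfy $s^2+t^2=1$. Conversely, $1$ is not a sum of two nonzero squares modulo $2$, $3$, or $5$.

\end{document}
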